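# Natural Policy Gradient Solves Deterministic MDPs in Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nanda and Chen showed that natural policy gradient (NPG) is policy iteration with averaged $Q$-functions and a regularized greedy step. Their iteration bound grows linearly with the horizon $H=1/(1-\gamma)$, and it is best when both kinds of smoothing are switched off. We show that on deterministic MDPs, where policy iteration can take exponentially many iterations, smoothing gives a polynomial bound. With a KL trust-region stepsize and slightly perturbed initial logits, NPG finds an $\epsilon$-optimal policy in a number of iterations polynomial in the size of the MDP and in $\log(H/\epsilon)$. The only structural requirement can be met in any MDP by adding a dominated stop action. We also show that a randomized dual-averaged policy iteration terminates in a polynomial number of iterations independent of the discount factor and the rewards, even if a fixed number of state-action pairs have random transitions.

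## 1 Introduction

Policy iteration (PI) and natural policy gradient (NPG) are two basic methods for solving Markov decision processes (MDPs). Both evaluate the current policy and then update all states at once. PI moves to a greedy policy, whereas NPG [11] takes a multiplicative step, whose length is often set by a KL trust region [24].

Nanda and Chen [18] placed both methods in one family, *doubly smoothed policy iteration* (DSPI), which applies a regularized greedy step to a running average of past $Q$-functions. With averaging weight $\beta$, they prove the rate $(1-(1-\gamma)\beta)^k$. This rate is best at $\beta=1$, which is PI. Their framework therefore raises a question: *with exact evaluation, can smoothing improve the worst-case complexity of policy iteration?*

Deterministic MDPs are a natural test. Zhong and Ye [28] recently showed that PI can take exponentially many iterations on them when the discount factor is part of the input. The known bounds for NPG are no better in this regime. They are polynomial in $H=1/(1-\gamma)$, which can be exponential in the input length.

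We answer the question affirmatively. Below, $n$ and $m$ are the numbers of states and actions.

- **A Polynomial Bound for Natural Policy Gradient.** On deterministic MDPs, NPG with a KL trust region and a randomly perturbed uniform initial policy needs $\operatorname{poly}(n,m,\log(H/\epsilon))$ iterations (cf. Theorem 1 and Corollary 1). The update is the standard one and uses unregularized $Q$-functions. To our knowledge, this is the first bound for NPG on this class that is polynomial in the input length.
- **Discount-Free Termination of Dual-Averaged Policy Iteration.** With a random initialization and the analogous stepsize, the unregularized member of DSPI finds an exactly optimal policy in $(mn)^{O(q+1)}$ iterations, where $q$ counts the state-action pairs with random transitions (cf. Theorem 2).

### 1.1 Related Literature

**Policy Iteration.** PI terminates in $O(mnH\log H)$ iterations [23, 27] and can be exponential when $H$ is large [7, 8]. On deterministic MDPs, the simplex method with Dantzig's rule is strongly polynomial [19], as is a recent multi-switch rule that restricts the creation of cycles [29]. Howard's rule is exponential [28]. Direct combinatorial algorithms [12] are much faster than our bounds, which concern the behavior of NPG itself.

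**Natural Policy Gradient.** The bounds in [1, 9, 10, 18] all grow at least linearly in $H$. The matching lower bound of Johnson et al. [9] covers fewer than $n$ iterations, so it is consistent with our result. Müller and Cayci [16] showed that continuous-time NPG follows the entropy-regularization path. Proposition 1 is a discrete version of that fact.

**Techniques.** Following a path by short steps without recentering goes back to Monteiro et al. [15]. The comparison of policies in Lemma 1 is in the spirit of linearly solvable control [25]. Lemma 3 is an isolation lemma [2, 17], and its two cases play the roles of the Wegner and Minami estimates for random operators [14, 26]. The proof of Theorem 2 builds on the randomized shadow-vertex method [4, 6] and on a variant of a lemma of Goemans [20]. In contrast to smoothed analysis [13], our instance is worst-case and only the initialization is random.

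## 2 Background

Consider a discounted MDP with $n$ states, $m\ge2$ actions and rewards $r\in[0,1]^{mn}$. We call a state-action pair $e=(s,a)$ an *edge*, and write $e^-=s$ and $\pi(e)=\pi(a\mid s)$. A function on states is also regarded as a function on edges, through $e^-$. The MDP is *deterministic* if each edge has a single successor $e^+$.

For $u\in\mathbb R^n$, define
$$(Du)(e)=u(e^-)-\gamma\sum_{s'}p(s'\mid e)u(s').$$
Let $V_f^\pi$ and $Q_f^\pi$ be the value functions for a reward $f$, with the subscript omitted when $f=r$. Then $V^\pi_{Du}=u$, and the advantage function is $A^\pi=r-DV^\pi$.

### 2.1 Soft-Optimal Policies

For $w\in\mathbb R^{mn}$, the soft Bellman equation has a unique solution $u_w$. It is characterized by the fact that $\pi_w=\exp(w-Du_w)$ is a policy.

A *strategy* $\mu$ from a state $s$ chooses its $k$-th edge $e_k$ from a history-dependent distribution $\mu_k$. Define its occupancy, entropy and loss by
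$$x_\mu(e)=\frac1H\,\mathbb E\sum_k\gamma^k\mathbf 1\{e_k=e\},\qquad h_\mu=-\frac1H\,\mathbb E\sum_k\gamma^k\log\mu_k(e_k),$$
$$\operatorname{loss}_w(\mu)=\frac1H\,\mathbb E\sum_k\gamma^k\,\mathrm{KL}\big(\mu_k\,\|\,\pi_w(\cdot\mid e_k^-)\big).$$
For a state $j$, let $x_\mu(j)=\sum_a x_\mu(j,a)$. Substituting $w=\log\pi_w+Du_w$ gives
$$u_w(s)/H=w^\top x_\mu+h_\mu+\operatorname{loss}_w(\mu).\tag{1}$$
Hence $u_w(s)/H=\max_\mu\{w^\top x_\mu+h_\mu\}$, with $0\le h_\mu\le\log m$. Adding a vector of the form $Du$ to $w$ changes neither $\pi_w$ nor the loss.

## 3 Doubly Smoothed Policy Iteration with a Trust Region

The stepsize below is the maximum-KL rule underlying trust region policy optimization [24].

> **Algorithm 1: NPG with a KL Trust Region**
>
> **Input:** $\epsilon,\delta\in(0,1)$ and $\sigma\in(0,1]$. Draw $\theta_0$ uniformly from $[0,\sigma]^{mn}$. Set $t_0=0$ and $t_{\rm end}=(\log m+2)H/\epsilon$. Throughout, $\pi_k=\operatorname{softmax}(\theta_k)$.
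>
> **While** $t_k<t_{\rm end}$:
> 1. Let $d_k(\alpha)=\max_s\mathrm{KL}\big(\pi_k(s)\,\|\,\operatorname{softmax}(\theta_k(s)+\alpha Q^{\pi_k}(s))\big)$.
> 2. Take $\alpha_k=t_{\rm end}-t_k$ if this gives $d_k(\alpha_k)\le\delta$. Otherwise take any $\alpha_k>0$ with $d_k(\alpha_k)\in[\delta/2,\delta]$.
> 3. Set $\theta_{k+1}=\theta_k+\alpha_kQ^{\pi_k}$ and $t_{k+1}=t_k+\alpha_k$.

In the terminology of [18], this is DSPI with weights $\beta_k=\alpha_k/t_{k+1}$ and with the linear term $\theta_0$ added to the entropy regularizer. Define the averaged values and the accumulated divergence by
$$\bar V_{k+1}=(1-\beta_k)\bar V_k+\beta_kV^{\pi_k},\qquad \rho_k(s)=\sum_{j<k}\mathrm{KL}(\pi_j(s)\,\|\,\pi_{j+1}(s))\le k\delta.$$

**Proposition 1.** *For $k\ge1$, let $w_k=\log\pi_0+t_kr-\rho_k$. Then $\pi_k=\pi_{w_k}$ and $u_{w_k}=t_k\bar V_k$. Moreover,*
$$\|V^*-V^{\pi_k}\|_\infty\le(\log m+1+k\delta)H/t_k.$$

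*Proof.* We have $\log\pi_{k+1}=\log\pi_k+\alpha_kA^{\pi_k}-Z_k$ for a normalizer $Z_k(s)$. Averaging under $\pi_k(s)$ shows that $Z_k=\rho_{k+1}-\rho_k$. Summing over the iterations gives $\log\pi_k=w_k-D(t_k\bar V_k)$, which is the first claim.

The reward $\ell=\log\pi_k-\log\pi_0+\rho_k$ differs from $t_kr$ by a vector of the form $Du$. Hence $t_k(V^*-V^{\pi_k})=V_\ell^{\pi^*}-V_\ell^{\pi_k}$. Finally, $\ell\le\log m+1+k\delta$, and $\ell$ has nonnegative mean under $\pi_k$ at every state. ∎

It therefore suffices to show that $t_k$ reaches $t_{\rm end}$ within $1/\delta$ iterations.

## 4 Analysis

### 4.1 Polynomial Iteration Complexity of Natural Policy Gradient

**Assumption 1.** There is a state that every possible initial policy $\pi_0$ reaches from every state in expected time at most $t_{\rm hit}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a deterministic MDP satisfying Assumption 1, let $p\in(0,1)$, and put*
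$$X=\max\{mn,\ t_{\rm hit},\ 1/\sigma,\ 1/p,\ \log(H/\epsilon)\}.$$
*If $\delta\le X^{-C}$, then with probability at least $1-p$, Algorithm 1 stops within $1/\delta$ iterations and its last iterate is $\epsilon$-optimal.*

Assumption 1 restricts only the initial policy. Later iterates may mix arbitrarily slowly. The assumption holds with $t_{\rm hit}\le3m$ whenever some action resets every state to a common state.

In any MDP, we can add a zero-reward *stop* action that leads to a new absorbing state with zero reward. Since rewards are nonnegative, $V^*$ is unchanged, and replacing *stop* by any original action cannot lower the value of a policy. This gives the following corollary.

**Corollary 1.** *After a stop action is added, Algorithm 1 with $\sigma=1$ and $\delta=X^{-C}$ finds an $\epsilon$-optimal policy of any deterministic MDP, with probability at least $1-p$, in $\operatorname{poly}(n,m,1/p,\log(H/\epsilon))$ iterations.*

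**Remark.** We count iterations in exact arithmetic. The exponent $C$ is large, and we have not tried to optimize it. As usual for PI, the lower bound of [28] is for a worst-case initial policy.

### 4.2 Discount-Free Termination of Dual-Averaged Policy Iteration

Now let at most $q$ edges have random transitions, and fix a deterministic policy $\pi_0$ that uses none of them. Let $\xi$ vanish on the edges of $\pi_0$ and have independent uniform entries in $[1,2]$ elsewhere. Starting from $\theta_0=-\xi$, dual-averaged PI sets $\theta_{k+1}=\theta_k+\alpha_kQ^{\pi_k}$ and takes a deterministic greedy policy $\pi_{k+1}$ for $\theta_{k+1}$. The unregularized trust-region rule chooses any $\alpha_k>0$ with
$$0<\max_{s,a}\{\theta_{k+1}(s,a)-\theta_{k+1}(s,\pi_k(s))\}\le\delta.\tag{2}$$
Such a stepsize exists unless $\pi_k$ is optimal.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $N=mn$, $K=N^{C(q+1)}/p$ and $\delta\le1/(16N^9K)$. With probability at least $1-p$, dual-averaged PI with rule (2) finds an optimal policy within $K$ iterations.*

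The termination bound in [18], for constant weights on general MDPs, is of order $mnH\log H$. Here neither $K$ nor $\delta$ depends on $\gamma$ or $r$. The proof is in Appendix A.

## 5 Proof of Theorem 1

The trust region forces a very short step only when a state is choosing between two nearly closed classes of states. Their values can differ by order $H$, so such steps cannot be avoided.

We divide time into windows and show that, within a window, each state sees at most two such classes. We then show that their values keep the same order throughout any window in which the choice is close. The choice therefore moves in one direction, which limits the number of short steps.

### 5.1 Points, Windows and Short Steps

We write $f\lesssim g$ if $f\le X^cg$ for an absolute constant $c$, and $f=O^*(g)$ if $|f|\lesssim g$. Put $Y=X^a$, where the absolute constant $a$ is much larger than the finitely many exponents $c$ that occur. By taking $C$ large and increasing $X$, we may assume that $X$ exceeds any fixed constant and that $\delta=Y^{-66}$. In particular, $\log H$ and $\log(1/\delta)$ are at most $X$. Set
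$$T=\lceil Y^8\rceil,\qquad \lambda=Y^{-12}.$$

A *point* is a pair $(t,\rho)$ with $t\ge1/H$ and $\rho\in[0,Y^{-16}]^n$. To a point we associate
$$w=\log\pi_0+tr-\rho,\qquad \pi=\pi_w,\qquad c=-\log\pi,\qquad \bar V=u_w/t,$$
$$\ell=tr-Du_w=-c-\log\pi_0+\rho,\qquad v=V_\ell^\pi=t(V^\pi-\bar V).$$
We call $c(e)$ the *cost* of $e$. We consider only the first $Y^{50}$ iterations. By Proposition 1, those iterates with $t_k\ge1/H$ are points.

At every state, the $\pi$-mean of $\ell$ lies in $[0,\log m+2]$. Hence, with $P_\pi$ the transition matrix of $\pi$,
$$0\le v\lesssim H,\qquad |v-P_\pi v|\lesssim1,\qquad tA^\pi(e)=-c(e)+v(e^+)-v(e^-)+O^*(1).\tag{3}$$

A *window* consists of the points with $t\in[t_*,(1+\lambda)t_*]$, where $t_*=(1+\lambda)^l/H\le t_{\rm end}$ for an integer $l\ge0$. Its *base* is the point $(t_*,0)$, whose quantities carry the subscript $*$. There are $O^*(Y^{12})$ windows.

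Every step except the last is *binding* at some state $s$, meaning that its KL divergence at $s$ is at least $\delta/2$. With $\psi(x)=\exp(x)-1-x$, this implies
$$\sum_{e:\,e^-=s}\pi_k(e)\,\psi(\alpha_kA^{\pi_k}(e))\ge\delta/2.\tag{4}$$
Since $\psi(x)\le x^2\exp|x|$ and $\pi=\exp(-c)$, for any $z\le1/2$,
$$\text{edges with }|\alpha_kA^{\pi_k}(e)|\le z(1+c(e))\text{ contribute }O^*(z^2)\text{ to (4).}\tag{5}$$

A step other than the last is *short* if $t_k\ge1/H$ and $\beta_k\le\sqrt\delta\,Y^{-16}$. If $H\le Y^{15}$, then (3)–(5) rule out short steps. In Sections 5.2–5.5 we therefore assume $H>Y^{15}$.

### 5.2 Recurrence Within a Window

For a walk $\omega$, let $|\omega|$ be its length, and let $c(\omega)$ and $\ell(\omega)$ be the sums over its edges. Put $\pi(\omega)=\exp(-c(\omega))$ and $M(\omega)=|\omega|+c(\omega)$.

**Lemma 1.** *Suppose two points satisfy $|t'/t-1|\le z$ and $\|\rho'-\rho\|_\infty\le z$, where $z\le\lambda$. Put $y=t(\bar V'-\bar V)$. Then $\|y\|_\infty\lesssim zH$ and*
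$$(t/t')\,c'(e)=c(e)+y(e^-)-y(e^+)+O^*(z).\tag{6}$$
*Consequently, every closed walk satisfies*
$$|c'(\omega)-c(\omega)|\lesssim zM(\omega),\qquad \pi(\omega)-\pi'(\omega)\lesssim z\,\pi(\omega)M(\omega).\tag{7}$$

*Proof.* By (1),
$$\bar V(s)/H=\max_\mu\big\{r^\top x_\mu+\big(h_\mu+(\log\pi_0-\rho)^\top x_\mu\big)/t\big\},$$
which gives the bound on $y$. Subtracting the identities $c/t=D\bar V-r+(\rho-\log\pi_0)/t$ at the two points gives (6), since $(Dy)(e)=y(e^-)-y(e^+)+y(e^+)/H$. On a closed walk the terms in $y$ cancel. The last inequality follows from $1-\exp(-x)\le x$. ∎

Let $\tau_R\ge1$ be the first positive time at which the chain of $\pi$ visits a state or set $R$.

**Lemma 2.** *Each window has a set $R$ of states, called roots, with the following properties.*

1. *At every point of the window, $\mathbb E_s\tau_R\lesssim T$ for all $s$, and $\mathbb E_i\tau_R\lesssim1$ for $i\in R$.*
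2. *Let $\Omega_i$ be the set of first-return loops at $i\in R$ of length at most $T$. At the base, $\mathbb E_i[\tau_i\wedge T]\le5n$. Moreover, $\mathbb E_i[\text{number of visits to }j;\,\Omega_i]<1/(50n)$ for every other root $j$.*

*Proof.* Define $\Omega_i$ as above for every state $i$, and let
$$m_i=\mathbb E_i[\tau_i\wedge T]=T-\sum_{\omega\in\Omega_i}\pi(\omega)(T-|\omega|).$$
One transition has expected cost at most $\log m$, so $\sum_{\Omega_i}\pi(\omega)M(\omega)\lesssim m_i$. Suppose $m_i\le5n$ at some point. By (7), passing to another point of the window removes mass $O^*(\lambda)$ from these loops. Thus $m_i$ increases by at most $O^*(\lambda T)=O^*(Y^{-4})$, and each expected visit count on $\Omega_i$ decreases by at most the same amount.

Call $i$ *sticky* if $m_i\le5n$ at the base. Draw an arc $i\to j$ between distinct sticky states if the visit count in item 2 is at least $1/(50n)$. By the Chvátal–Lovász theorem [5], every finite loopless digraph has an independent set that can be reached from each vertex along at most two arcs. Let $R$ be such a set. Then item 2 holds.

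Now fix any point of the window, and let $N_i$ count the visits to $i$ at times $0,\dots,T-1$. Wald's identity for the truncated return times gives $m_i\,\mathbb E_sN_i\le2T$ for every $s$, and $m_i\,\mathbb E_iN_i\ge T$. The states with $m_i>4n$ therefore receive at most $T/2$ expected visits in total. With probability at least $1/2$, the chain visits a state with $m_i\le4n$ before time $T$, and such a state is sticky.

If $i\to j$, then the chain started at $i$ makes at least $\frac{T}{6n}\cdot\frac1{100n}$ expected visits to $j$ before time $2T$. So it hits $j$ in that time with probability at least $1/(1200n^2)$. From any state, $R$ is thus hit within $5T+1$ steps with probability $\gtrsim1$, which gives $\mathbb E_s\tau_R\lesssim T$. For $i\in R$,
$$\mathbb E_i\tau_R\le m_i+(m_i/T)\max_s\mathbb E_s\tau_R\lesssim1.\qquad∎$$

An *excursion* from a root $i$ is the walk up to time $\tau_R$. Let $\Lambda_i$ be the set of excursions that end at $i$, and call $1-\pi(\Lambda_i)$ the *leak* of $i$. Excursions satisfy
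$$\mathbb E_iM\lesssim1,\qquad \mathbb E_iM^2\lesssim T,\qquad \sum_{\omega\in\Lambda_i}|\pi(\omega)-\pi'(\omega)|\lesssim z,\tag{8}$$
where the last bound is for two points of the window as in Lemma 1. The first bound follows from Lemma 2. For the second, expand the square and note that, after any edge, the expected remaining part of $M$ is $O^*(T)$. The third follows by applying (7) in both directions.

### 5.3 Ties Are Rare

Because transitions are deterministic, any distribution on walks is realized by a strategy. We will use the following one. From $s$, follow a simple path $\omega_0$ to a state $i$. Then repeat independent loops drawn from $\pi(\cdot\mid\Omega)$, where $\Omega$ is a set of first-return loops at $i$.

By the chain rule, each loop contributes divergence $-\log\pi(\Omega)$, and it takes at least one step. Hence
$$\operatorname{loss}_w(\mu)\le c(\omega_0)/H-\log\pi(\Omega).\tag{9}$$
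By renewal, the loops contribute the following amount to $f^\top x_\mu$, for any $f$:
$$\gamma^{|\omega_0|}\,\frac{\mathbb E\big[\sum_{k<|\omega|}\gamma^kf(e_k)\mid\Omega\big]}{\mathbb E\big[\sum_{k<|\omega|}\gamma^k\mid\Omega\big]}.\tag{10}$$

**Lemma 3.** *Fix $t$, a state $s$, a set $J$ of $d\in\{1,2\}$ states, and $\eta,b>0$. Call $w$ tied if the convex hull of the vectors $(x_\mu(j))_{j\in J}$, over strategies from $s$ with $\operatorname{loss}_w(\mu)\le\eta$, contains a Euclidean ball of radius $b$. Then*
$$\mathbb P(\log\pi_0+tr\text{ is tied})\lesssim(\eta/b^2)^d.$$

*Proof.* Regard $z\in\mathbb R^J$ as a reward added at the states of $J$. We first show that, for every $w$,
$$\operatorname{vol}\{z:w+z\text{ is tied}\}\le(4\eta/b^2)^d.\tag{11}$$

Let $F(z)=u_{w+z}(s)/H$. If $w+z$ is tied and the ball has center $x_0$, then (1) gives
$$F(z+h)\ge F(z)+x_0^\top h+b\|h\|_2-\eta\qquad\text{for all }h.$$
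So for each $x$ within $b/2$ of $x_0$, the function $z'\mapsto F(z')-x^\top z'$ has a minimizer, and all its minimizers lie within $2\eta/b$ of $z$. Consider the pairs $(z,x)$ arising in this way. Each tied $z$ is paired with a ball of radius $b/2$ in $[0,1]^d$. The points $z$ paired with a given $x$ lie in a ball of radius $2\eta/b$. Fubini's theorem gives (11).

To transfer this bound to $\theta_0$, define
$$\Psi(\theta)(e)=\theta(e)-\gamma\log\sum_a\exp\theta(e^+,a).$$
The vectors $\Psi(\theta_0)$ and $\log\pi_0$ differ by a vector of the form $Du$, and constant vectors have this form too. Our event is therefore $\Psi(\theta_0)\in Z$ for a set $Z\subseteq\mathbb R^{mn}/\mathbb R\mathbf 1$ whose slices satisfy (11).

The inverse of $\Psi$ maps a reward to its soft-optimal $Q$-function, and its derivative is $f\mapsto Q_f^\pi$. On the quotient, $\Psi$ is a diffeomorphism with Jacobian determinant $H\det(I-\gamma P_\pi)$. By multilinearity in the rows, this is a positive combination of products of $n$ action probabilities.

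Condition on one coordinate of $\theta_0$, and on the cell containing the others in a grid of side $\sigma'=\sigma/\lceil X^3\rceil$. Then $\theta_0$ is uniform on a cube $B$ in the quotient. Enlarge $B$ by $\sigma'/(mn)$ on every side to obtain $B'$, so that $\operatorname{vol}B'\le8\operatorname{vol}B$. On $B'$, the Jacobian varies by a factor of at most $2$.

Every policy in $B'$ is within total variation $1/(2t_{\rm hit})$, at each state, of a possible initial policy. Using the hitting times of the latter as a Lyapunov function shows that the hitting times in Assumption 1 are at most $2t_{\rm hit}$ on $B'$. Thus $\max Q_f^\pi-\min Q_f^\pi\lesssim\|f\|_\infty$ there. It follows that, for some $\zeta\gtrsim1$, we have $\Psi(B)-z\subseteq\Psi(B')$ for all $z\in[0,\zeta]^J$. Therefore
$$\zeta^d\operatorname{vol}(Z\cap\Psi(B))\le\int_{[0,\zeta]^J}\operatorname{vol}\big((Z-z)\cap\Psi(B')\big)\,dz\le(4\eta/b^2)^d\operatorname{vol}\Psi(B').$$
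The bounds on the Jacobian and on $\operatorname{vol}B'$ complete the proof. ∎

Let $\mathcal E$ be the event that no base is tied, for any $s$ and $J$, with $b=Y^{-1/4}$ and
$$(d,\eta)=(1,Y^{-13})\quad\text{or}\quad(d,\eta)=(2,Y^{-7}).$$
Its complement has probability $O^*\big(Y^{12}(Y^{-12.5}+Y^{-13})\big)\le p$. The bases depend only on $\theta_0$, so the adaptive stepsizes play no role in this estimate. From now on we assume $\mathcal E$, and the rest of the proof is deterministic.

Fix a window and a state $s$. Let $W$ be the set of states reachable from $s$ through edges with $c_*(e)\le H/T$. By Lemma 1, an edge leaving $W$ has cost at least $H/(2T)$ throughout the window. Since $H>Y^{15}$, a chain started in $W$ leaves it by time $\tau_R$ with probability at most $O^*(T)\exp(-H/(2T))\le H^{-20}$. In particular, $W$ contains a root.

**Lemma 4.** *The set $W$ contains at most two roots.*

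*Proof.* For a root $i\in W$, take the strategy $\mu_i$ from $s$ that follows a simple path of base cost at most $nH/T$ and then repeats base loops in $\Omega_i$. Since $\pi_*(\Omega_i)\ge1-5n/T$, its base loss is $O^*(1/T)\le Y^{-7}$ by (9). By (10) and Lemma 2,
$$x_{\mu_i}(i)\ge\frac1{6n},\qquad x_{\mu_i}(j)\le\frac1{24n}\quad\text{for every other root }j.$$
For three roots $i,j,l$, the three vectors $(x_\mu(i),x_\mu(j))$ would span a triangle of area at least $1/(144n^2)$ in the unit square. Its inradius would exceed $Y^{-1/4}$, contradicting $\mathcal E$. ∎

Name the roots in $W$ as $1$ and $2$, and put $G=v(2)-v(1)$. If there is only one root, put $G=0$. Let $\phi_j(s')$ be the probability that $j$ is the first root visited from $s'$, counting time zero. Optional stopping and (3) give
$$v(s')=\sum_{j\in R\cap W}\phi_j(s')v(j)+O^*(T),\qquad s'\in W.\tag{12}$$

### 5.4 Short Steps Occur Only Near Ties

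Let $L_i$ be the least cost of a path from $s$ to the root $i$. Call a point *critical* if $W$ has two roots, both leaks are $O^*(Y^{-16})$, and $L_1,L_2\lesssim1$. The implicit exponents here are the absolute ones supplied by the next proof.

**Lemma 5.** *Suppose step $k$ is short, is binding at $s$, and has both endpoints in the window. Then $\beta_k|G|\gtrsim\sqrt\delta$ at its start, and one of its endpoints is critical.*

*Proof.* Unless stated otherwise, quantities refer to the start of the step. Note that $\alpha_k/t_k\le2\beta_k$.

Let $e$ be an edge at $s$. If $e^+\in W$, then (3) and (12) give $|tA^\pi(e)|\le c(e)+|G|+O^*(T)$. Otherwise $H\le2Tc(e)$, and so $|tA^\pi(e)|\lesssim Tc(e)$. By (4) and (5), $\beta_k(T+|G|)\gtrsim\sqrt\delta$. Since the step is short, it follows that
$$\beta_k|G|\gtrsim\sqrt\delta,\qquad |G|\gtrsim Y^{16}.$$

Optional stopping over an excursion from a root $i\in W$ gives $v(i)=\mathbb E_i[v(\text{next root})]+O^*(1)$. Both leaks are therefore $O^*(1/|G|+H^{-20})=O^*(Y^{-16})$. By (8), the same holds at the end of the step. It remains to bound $L_1$ and $L_2$ at one endpoint.

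The chain uses an edge of probability below $H^{-10}$ before time $\tau_R$ with probability $O^*(TH^{-10})<H^{-8}$. Thus
$$\text{a root hit first with probability at least }H^{-8}\text{ is reached by a simple path of cost }O^*(1).\tag{13}$$
If each of the two roots is the next root after $s$ with probability at least $H^{-8}$, then the start is critical.

Otherwise, one root $j$ has probability below $H^{-8}$. The other root $i$ then satisfies $L_i\lesssim1$ and $v(s)=v(i)+O^*(T)$. For an edge at $s$ with $e^+\in W$,
$$tA^\pi(e)=-c(e)+\phi_j(e^+)\,(v(j)-v(i))+O^*(T).\tag{14}$$
Call such an edge *exceptional* if $\phi_j(e^+)\ge1/H$. By (5), all other edges at $s$ contribute $O^*(\beta_k^2T^2)\le\delta/8$ to (4).

The exceptional edges have total probability at most $H^{-7}$. Since $\psi(x)\le|x|$ for $x\le1$, those with $\alpha_kA^\pi(e)\le1$ contribute $O^*(H^{-6})\le\delta/8$. So some exceptional edge $e$ satisfies
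$$\alpha_kA^\pi(e)>1,\qquad \pi(e)\exp(\alpha_kA^\pi(e))\ge\delta/(4m).$$
The second inequality shows that $e$ has cost $O^*(1)$ at the end of the step. The first, together with (14), forces $v(j)>v(i)$. Hence $v(e^+)\le v(j)+O^*(T)$ by (12).

By (13), there are simple paths from $s$ to $i$ and from $e^+$ to $j$ of cost $O^*(1)$. Apply (6) with $y=t_k(\bar V_{k+1}-\bar V_k)=\beta_kv$. The cost of each path increases by at most $O^*(1+\beta_kT)=O^*(1)$. The end of the step is therefore critical. ∎

### 5.5 Ties Are Crossed in One Direction

**Lemma 6.** *If the window contains a critical point, then $G$ has the same strict sign at all points of the window.*

*Proof.* We define a gain for each root, show that the two gains differ, and deduce the sign of $G$.

**Step 1: The gains are nearly constant.** By (8), both leaks are $O^*(\lambda)$ throughout the window. For $i=1,2$, put
$$g_i=\frac{\sum_{\omega\in\Lambda_i}\pi_*(\omega)\ell_*(\omega)}{\sum_{\omega\in\Lambda_i}\pi_*(\omega)|\omega|}=O^*(1).$$
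We claim that, at every point of the window,
$$\frac{\mathbb E_i\sum_{k<\tau_R}\gamma^k\ell(e_k)}{\mathbb E_i\sum_{k<\tau_R}\gamma^k}=g_i+O^*(Y^{-2}).\tag{15}$$
We also claim that this remains true after conditioning on $\Lambda_i$ and replacing $\ell$ by $\ell_*$.

Indeed, $|\ell(e)|\lesssim1+c(e)$, and by (7) the values of $M(\omega)$ at different points are within a factor of $2$ on $\Lambda_i$. Using (8) and the Cauchy–Schwarz inequality, each of the following operations changes the numerator and the denominator by the stated amount.

- Discarding the excursions outside $\Lambda_i$, or conditioning on $\Lambda_i$: $O^*(\sqrt{\lambda T})$.
- Removing the discounts: $O^*(T/H)$.
- Replacing $\ell(\omega)$ by $\ell_*(\omega)$ on $\Lambda_i$: $O^*(\lambda)$, by (7).
- Replacing $\pi(\omega)$ by $\pi_*(\omega)$ on $\Lambda_i$: $O^*(\sqrt{\lambda T})$.

All of these are $O^*(Y^{-2})$, which proves both claims.

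**Step 2: The gains determine the order of the values.** Expand $v(i)$ over one excursion and use (15). For $\{i,j\}=\{1,2\}$, we obtain
$$v(i)/H+q_i\,(v(i)-v(j))=g_i+O^*(Y^{-2}),\tag{16}$$
where
$$q_i=\frac{\mathbb E_i[\gamma^{\tau_R};\text{ the next root is }j]}{\mathbb E_i\sum_{k<\tau_R}\gamma^k}\ge0.$$
Subtracting the two equations gives
$$(1/H+q_1+q_2)\,G=g_2-g_1+O^*(Y^{-2}).\tag{17}$$
Applying (16) at the base to the root of smaller value, and then using (12), gives
$$v_*(s)/H\ge\min(g_1,g_2)-O^*(Y^{-2}).\tag{18}$$

**Step 3: The gains differ.** Let $(t,\rho)$ be the critical point, with reward $w$ and policy $\pi$. Let $\mu_i$ follow a cheapest path from $s$ to $i$ and then repeat loops drawn from $\pi(\cdot\mid\Lambda_i)$. By (9), $\operatorname{loss}_w(\mu_i)\lesssim Y^{-15}$. By (10) and (8), $x_{\mu_1}(1)\gtrsim1$, whereas $x_{\mu_2}(1)\le1/H$.

On $\mathcal E$, one of these two strategies must have base loss above $Y^{-13}$. Label the roots so that it is $\mu_2$. Put $x=x_{\mu_2}-x_{\pi_*}$, with both strategies started at $s$. Since $\pi_*$ has zero base loss, (1) gives
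$$(w-w_*)^\top x\ge\operatorname{loss}_{w_*}(\mu_2)-\operatorname{loss}_w(\mu_2)\ge Y^{-13}-O^*(Y^{-15}).$$
Now $w-w_*=(t-t_*)r-\rho$, where $0\le t-t_*\le Y^{-12}t_*$ and $\|\rho\|_\infty\le Y^{-16}$. Also $(Du)^\top x=0$ for every $u$. Therefore
$$\ell_*^\top x=t_*r^\top x\ge1/(2Y).$$

On the other hand, $\ell_*\le\log m+1$, so (10) and Step 1 give $\ell_*^\top x_{\mu_2}\le g_2+O^*(Y^{-2})$. Moreover, $\ell_*^\top x_{\pi_*}=v_*(s)/H$, which is bounded below by (18). Thus $g_2-\min(g_1,g_2)\ge1/(4Y)$. By (17), $G>0$ throughout the window. ∎

### 5.6 Counting the Iterations

*Proof of Theorem 1.* Fix a window and a state $s$, and suppose that some step satisfies the hypotheses of Lemma 5. By Lemma 6, we may assume that $G>0$ throughout the window. Put $\chi=t_*(\bar V(2)-\bar V(1))$. Every step inside the window changes $\chi$ by
$$(t_*/t_k)\,\beta_kG>0.$$
By Lemma 5, this increase is $\gtrsim\sqrt\delta$ for each short step that is binding at $s$.

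Apply (6) between the base and any point of the window, and sum along simple paths from $s$ to the two roots. This gives
$$(t_*/t)(L_1-L_2)=L_{1,*}-L_{2,*}+\chi-\chi_*+O^*(\lambda).$$
So the values of $\chi$ at critical points lie in one interval of length $O^*(1)$. Each short step binding at $s$ has an endpoint in this interval, and $\chi$ is increasing. There are therefore $O^*(\delta^{-1/2})=O^*(Y^{33})$ such steps.

Among the first $Y^{50}$ iterations, every step other than the last belongs to one of four groups.

- *Short steps inside a window.* Summing over states and windows gives $O^*(Y^{45})$ of them.
- *Steps that cross the boundary of a window.* There are $O^*(Y^{12})$ of them.
- *Steps with $t_k\ge1/H$ that are not short.* Each increases $\log t$ by at least $Y^{-49}$. Since $\log(Ht_{\rm end})\lesssim1$, there are $O^*(Y^{49})$ of them.
- *Steps with $t_k<1/H$.* Hoeffding's lemma gives $d_k(\alpha)\le\alpha^2H^2/8$, so $\alpha_k\ge2\sqrt\delta/H$. There are at most $Y^{33}$ of them.

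The total is less than $Y^{50}-1$. Hence the algorithm stops at some $k\le Y^{50}\le1/\delta$, and Proposition 1 gives
$$\|V^*-V^{\pi_k}\|_\infty\le(\log m+2)H/t_{\rm end}=\epsilon.\qquad∎$$

## 6 Conclusion

On deterministic MDPs, the smoothing identified in [18] changes the worst-case complexity of policy iteration once it is combined with a trust region and a random start. NPG becomes polynomial in the input length, and dual-averaged PI has an iteration bound independent of the discount factor and the rewards.

Our proof needs the random perturbation to exclude degenerate ties, and it needs adaptive stepsizes to cross the remaining ones. We do not know whether Theorem 1 holds from the exactly uniform policy, with prescribed stepsizes, or without Assumption 1.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

[2] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

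[3] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler. *Oriented Matroids*. Cambridge University Press, 1999.

[4] T. Brunsch, H. Röglin. Finding short paths on polytopes by the shadow vertex algorithm. *ICALP*, 2013.

[5] V. Chvátal, L. Lovász. Every directed graph has a semi-kernel. *Hypergraph Seminar*, 1974.

[6] D. Dadush, N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.*, 2016.

[7] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

[8] R. Hollanders, J.-C. Delvenne, R. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*, 2012.

[9] E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.

[10] C. Ju, G. Lan. Strongly-polynomial time and validation analysis of policy gradient methods. arXiv:2409.19437.

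[11] S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

[12] O. Madani, M. Thorup, U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *ACM Trans. Algorithms*, 2010.

[13] B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. *ICALP*, 2024.

[14] N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Commun. Math. Phys.*, 1996.

[15] R. Monteiro, I. Adler, M. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, 1990.

[16] J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

[17] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

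[18] P. Nanda, Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671.

[19] I. Post, Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.*, 2015.

[20] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

[21] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. *Combinatorial Mathematics and Its Applications*, 1969.

[22] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2014.

[23] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.*, 2016.

[24] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.

[25] E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

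[26] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.

[27] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 2011.

[28] H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.

[29] Strongly polynomial multi-switch policy iteration via cycle gating. arXiv:2612.19503.

## Appendix A: Proof of Theorem 2

Let $I$ be the set of edges outside $\pi_0$, and extend vectors in $\mathbb R^I$ by zero. Since the rows of $D$ indexed by $\pi_0$ form an invertible matrix, $\mathbb R^N=D\mathbb R^n\oplus\mathbb R^I$. For a deterministic policy $\pi$, define the polyhedron
$$K_\pi(t)=\{x\in\mathbb R^I:\pi\text{ is optimal for the reward }tr-x\}.$$
Put $\kappa=1/(8N^8)$. Let $\Sigma$ be the set of policies $\pi$ with $\operatorname{dist}_\infty(\xi,K_\pi(t))\le\kappa$ for some $t\ge0$. We show that the iterates are distinct members of $\Sigma$ and that $\mathbb E|\Sigma|\le N^{C(q+1)}$. Markov's inequality then proves the theorem.

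**Lemma 7.** *The iterates $\pi_k$ with $k\le K$ are distinct and belong to $\Sigma$.*

*Proof.* Since $\pi_k$ and $\pi_{k+1}$ are greedy for $\theta_k$ and $\theta_{k+1}$, the advantage $A^{\pi_k}$ is nonnegative on the edges of $\pi_{k+1}$. By (2), it is positive on at least one of them. So each step is a strict improvement, and the iterates are distinct.

Put $t=\sum_{j<k}\alpha_j$, $u=\sum_{j<k}\alpha_jV^{\pi_j}$ and $\rho(s)=\max_a\theta_k(s,a)-u(s)$. Then $u\ge tV^{\pi_0}$, and (2) gives $0\le\rho\le k\delta$. The vector $Du+\rho-tr+\xi$ is nonnegative and vanishes on $\pi_k$.

Let $e_s$ be the edge of $\pi_0$ at $s$, and put $f(s)=(tr-Du)(e_s)\le\rho(s)$. Let $y$ solve the optimal stopping equation
$$y(s)=\max\{0,\ f(s)+\gamma y(e_s^+)\}.$$
Since $V_f^{\pi_0}=tV^{\pi_0}-u\le0$, completing a cycle of $\pi_0$ never helps. Hence $0\le y\le nk\delta$.

The vector $D(u+y)-tr$ is nonnegative on the edges of $\pi_0$. It vanishes on those that $\pi_k$ also uses, because there $f=\rho\ge0$. Define $x=\xi+\rho-Dy$ on $I$. Then $D(u+y)-tr+x$ is nonnegative everywhere and vanishes on $\pi_k$. Thus $x\in K_{\pi_k}(t)$, and $\|x-\xi\|_\infty\le(n+1)k\delta\le\kappa$. ∎

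**Lemma 8.** *For fixed $t$, the expected number of policies with $\operatorname{dist}_\infty(\xi,K_\pi(t))\le2\kappa$ is at most $8N^{7q}$.*

*Proof.* Fix $J\subseteq I$ and the coordinates of $x$ outside $J$. We first count the policies that become optimal as $x_J$ varies.

Call an edge *special* if it lies in $J$ or has a random transition. Treat the optimal $Q$-values of the special edges as variables; there are at most $|J|+q$ of them. After an ordinary edge, an optimal deterministic policy meets a special edge within $n$ steps or never. So each optimal $Q$-value is the maximum of at most $nN+1\le N^2$ fixed affine functions of these variables. The set of optimal edges is determined by the signs of at most $N^6/2$ pairwise differences. Since $h$ affine functions on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns, there are at most $N^{7(|J|+q)}$ such sets.

If the set of optimal edges is a given set $F$ of size $n+l$, then the reward restricted to $F$ lies in the range of the corresponding rows of $D$. This imposes $l$ independent affine conditions on $x$, because $\mathbb R^N=D\mathbb R^n\oplus\mathbb R^I$. For almost every $x_{I\setminus J}$, we therefore have $l\le|J|$ for all $x_J$. Each such set then contains at most $2^{|J|}$ policies, so at most $2^{|J|}N^{7(|J|+q)}$ policies occur.

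Let $K'_\pi=K_\pi(t)\cap[1-2\kappa,2+2\kappa]^I$. Adding one coordinate segment at a time gives the Steiner formula for a cube (cf. [22]):
$$\operatorname{vol}\big(K'_\pi+[-2\kappa,2\kappa]^I\big)=\sum_{J\subseteq I}(4\kappa)^{|J|}\operatorname{vol}\big(\operatorname{proj}_{I\setminus J}K'_\pi\big).$$
The left side bounds the probability that $\pi$ is counted. Summing over $\pi$ and using the preceding count bounds the expectation by
$$(1+4\kappa)^N(1+8\kappa N^7)^NN^{7q}\le8N^{7q}.\qquad∎$$

**Lemma 9.** *There is a set of $N^{O(q+1)}$ times, independent of $\xi$, such that each $\pi\in\Sigma$ satisfies $\operatorname{dist}_\infty(\xi,K_\pi(t'))\le2\kappa$ at one of these times $t'$.*

*Proof.* A *circuit* is a nonzero vector of minimal support in $\ker D^\top$. Every vector in this kernel is a sum of circuits whose signs agree with its own [3, 21]. By Farkas' lemma, $\operatorname{dist}_\infty(x,K_\pi(t))\le\eta$ holds if and only if
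$$t\,r^\top z\le x^\top z+\eta\|z_I\|_1\quad\text{for every circuit }z\text{ that is nonnegative outside }\pi.\tag{19}$$
Every circuit has $z_I\ne0$. We claim that the nonzero ratios $|r^\top z|/\|z_I\|_1$ lie in $N^{O(q+1)}$ dyadic intervals.

By Cramer's rule, we may scale each circuit so that its nonzero entries are $n\times n$ minors of $D$, up to sign. Expanding by rows expresses each minor as a signed sum of at most $2^n$ terms $\gamma^i\Delta$. Here $i\le n$, and $\Delta$ is $1$ or a minor of the matrix of random transitions. So both $r^\top z$ and $\|z_I\|_1$ have the form $b^\top a$, where $a\in\mathbb R^L$ is fixed, $L=N^{O(q+1)}$, and $b$ is an integer vector with entries bounded by $B=N2^n$.

List all such integer vectors in increasing order of $|b^\top a|$. Mark those that lie outside the span of their predecessors; at most $L$ are marked. By Cramer's rule, each vector is a combination of marked vectors appearing no later, with coefficients bounded by $L!\,B^L$. Every value $|b^\top a|$ is thus within a factor $L\cdot L!\,B^L$ of a marked value. This gives $O(L^2\log(LB))$ dyadic intervals for the numerator and for the denominator, and proves the claim.

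For each interval $[2^i,2^{i+1})$ containing a ratio, take the times $j\kappa2^{-i-1}$ with $0\le j\le8/\kappa$, and also include the time $0$. Let $x\in K_\pi(t)$ satisfy $\|x-\xi\|_\infty\le\kappa$, and let $t'$ be the largest chosen time not exceeding $t$. For every circuit $z$, either
$$(t-t')|r^\top z|\le\kappa\|z_I\|_1\qquad\text{or}\qquad t'|r^\top z|\ge4\|z_I\|_1>|x^\top z|.$$
In both cases, the inequality in (19) for $(t,\eta=0)$ implies the one for $(t',\eta=\kappa)$. Hence $\operatorname{dist}_\infty(\xi,K_\pi(t'))\le2\kappa$. ∎

Lemmas 8 and 9 give $\mathbb E|\Sigma|\le N^{O(q+1)}$. Together with Lemma 7, this proves Theorem 2. ∎
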